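\documentclass[a4paper,10pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=23mm]{geometry}
\usepackage[colorlinks=true]{hyperref}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{definition}{Definition}
\newtheorem{problem}{Problem}
\newtheorem{assumption}{Assumption}
\newcommand{\F}{\mathbb{F}_2}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Tr}{\operatorname{Tr}}
\newcommand{\ket}[1]{|#1\rangle}
\newcommand{\bra}[1]{\langle#1|}

\title{Hypergraph states and $T$-depth-one states are PAC-learnable\\ in polynomial time at every fixed accuracy}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Hypergraph states, and states prepared with one layer of $T$ gates, can carry an extensive amount of magic and are believed to be hard to sample from classically. We prove that a classical algorithm can nevertheless PAC-learn them, improperly, under every distribution of Pauli or Clifford-basis measurements. For hypergraphs of any fixed degree, the running time is polynomial in the number of qubits at each fixed accuracy, and quasi-polynomial at inverse-polynomial accuracy. The state may be conjugated by an unknown Clifford circuit, any number of ancillas may be traced out, and the measurements may be chosen online by an adversary. This answers a question of Bittel, Mele, Eisert and Leone. If learning parity with low noise is hard, then neither the degree nor the inverse accuracy can be allowed to grow in a polynomial-time algorithm. The proof rests on a fluctuation bound: along any chain of subspaces, the bias of a bounded-degree polynomial changes by $\varepsilon$ or more only $\operatorname{polylog}(1/\varepsilon)$ times.
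\end{abstract}

\section{Introduction}

An experiment on a quantum device yields estimates for a small fraction of the expectation values of its state. One would like to predict the others, even when one had no say in which measurements were made. Aaronson formalized this task as \emph{probably approximately correct} (PAC) learning, and proved that $O(n)$ examples suffice for any $n$-qubit state at fixed accuracy~\cite{Aar07}. The general algorithm takes exponential time.

For which states can the predictions be computed efficiently? Work on this question has concentrated on classically simulable classes. Rocchetto gave an efficient learner for stabilizer states~\cite{Roc18}. Yoganathan gave a sufficient condition that presupposes efficient simulation~\cite{Yog19}. Bittel, Mele, Eisert and Leone then showed that proper PAC-learning of free-fermionic states is \texttt{NP}-hard, although these states are simulable~\cite{BMEL}. They closed by asking about states with little magic and, finally, about hypergraph states~\cite{RHBM13},
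\begin{equation}\label{eq:hyper}
\ket{H_p}=2^{-n/2}\sum_{y\in\F^n}(-1)^{p(y)}\ket{y},
\end{equation}
where $p$ is a polynomial over $\F$ whose monomials are the hyperedges.

This last class is of a different nature from the others. In degree three it contains universal resources for quantum computation with Pauli measurements~\cite{MM16}, and it underlies proposals for quantum advantage in sampling~\cite{BMS16}. In degree four, computing one Pauli expectation value of a \emph{known} state exactly is \texttt{\#P}-hard, since it includes counting the zeros of a cubic polynomial~\cite{EK90}.

In this work, we show that hypergraph states of every fixed degree are PAC-learnable to accuracy $\varepsilon$ in time $n^{\operatorname{polylog}(1/\varepsilon)}$. The same holds for all states of $T$-depth one, with no bound on the number of $T$ gates.

The reason can be described as follows. The expectation value of a measurement $x$ is the bias of a polynomial $Q_x$ whose coefficients have low degree in the bits of $x$. This bias can be estimated on a small random subspace. However, a given subspace may fail for some $x$, and rare failures are enough to break a learner based on Gaussian elimination. We therefore enlarge the subspace each time we meet a failure. Every enlargement makes the bias of a single polynomial jump, and we prove that only a few jumps are possible. The outcome is a low-degree decision list that approximates the expectation value for \emph{every} $x$. Such lists can be learned by linear algebra.

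\subsubsection*{Implication for PAC-learning of quantum states}

To our knowledge, this is the first polynomial-time, distribution-free PAC-learner for a class of states that is believed to be hard to sample from under the same measurements. Thus, at fixed accuracy, efficient learning requires neither weak simulation nor exact evaluation of expectation values. Additive estimates are easy to obtain when a hypergraph state is known~\cite{VdN11}. The difficulty here is that the data need not determine the state.

Our learner is \emph{improper} in the usual sense of learning theory: it outputs a classical circuit that makes predictions. It does not output a density matrix, as the definition of efficient learning in Refs.~\cite{Yog19,BMEL} requires. The possibility of generalizing without finding a matching state is raised in Ref.~\cite{BMEL}, and our algorithm is of this kind.

\subsubsection*{Different notions of learning}

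Tomography algorithms are known for phase states of bounded degree~\cite{ABDY23}, for states with few non-Clifford gates~\cite{GIKL25} or bounded extent~\cite{AD26}, and for Clifford-scrambled product states~\cite{Hau26}. They choose their own measurements, so they do not apply to a given dataset. In \emph{online learning}~\cite{ACH18}, an adversary chooses the measurements and the learner must predict each value before seeing it. Our algorithm also works in this model.

As in Refs.~\cite{Roc18,BMEL}, our data are estimates of expectation values. If only single-shot outcomes with classification noise are available, even stabilizer states are hard to learn~\cite{GL22}.

\subsubsection*{Further related works}

A biased polynomial is a function of a few polynomials of lower degree~\cite{GT09,KL08}. Janzer and Mili\'cevi\'c obtained polynomial bounds when the characteristic exceeds the degree~\cite{Jan20,Mil19}. The closest qualitative precedents for our structural results are the local characterization of such decompositions~\cite{BFH13} and the use of regularity to prove sampling lower bounds for polynomials~\cite{KS26}. Our proof does not use these theorems.

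We do borrow several ideas. The derivative identity~\eqref{eq:BV} is due to Bogdanov and Viola~\cite{BV10}. Drawing its directions from a subspace, so that few derivatives generate all the others, appears in Ref.~\cite{BL15}. Choosing generators among the structured members of a space of polynomials is similar to a step in Ref.~\cite{MW25}. Our learner adapts the classical algorithms for decision lists and nested differences~\cite{Riv87,HSW90}. Our lower bounds follow Kearns and Valiant~\cite{KV94} in making the learner decrypt.

\subsubsection*{Organization of our work}

Sections~\ref{sec:setup} and~\ref{sec:overview} give the definitions and the results, and Section~\ref{sec:discussion} lists open questions. Section~\ref{sec:prelim} collects elementary tools. Section~\ref{sec:proofs} contains the proofs.

\subsection{Setup}\label{sec:setup}

Throughout, $n\ge2$, logarithms are in base two, and averages are uniform. Subscripts in $O(\cdot)$ list the parameters on which the constant depends.

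\medskip\noindent
{\bf Phase states.} For a function $P$ from an affine space over $\F$ to an abelian group, let $\partial_hP(y)=P(y+h)-P(y)$. We say that $P$ is a polynomial of \emph{degree at most $d$} if all its $(d+1)$-fold derivatives vanish~\cite{TZ12}. For values in $\F$ this is the usual degree. Affine substitutions do not increase it.

\begin{definition}[Phase state]
Let $d\ge2$. A phase state of degree $d$ is a state
\begin{equation}
\ket{\phi}=|A|^{-1/2}\sum_{y\in A}e^{2\pi iP(y)/2^d}\ket{y},
\end{equation}
where $A$ is an affine subspace of bit strings and $P:A\to\Z_{2^d}$ has degree at most $d$.
\end{definition}

Stabilizer states are phase states of degree two, and $\ket{H_p}$ is one of degree $d$ whenever $\deg p\le d$.

\medskip\noindent
{\bf Measurements.} A \emph{stabilizer measurement} is a list $x=(g_1,\dots,g_n)$ of commuting Hermitian $n$-qubit Pauli operators, not necessarily independent. We write $g_j=i^{\kappa_j}X^{a_j}Z^{b_j}$ and identify $x$ with the $N=n(2n+2)$ bits of all the $\kappa_j,a_j,b_j$. The function to be learned is
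\begin{equation}
f_\rho(x)=\Tr(\rho E_x)\in[0,1],\qquad E_x=\prod_{j=1}^n\frac{I+g_j}{2}.
\end{equation}
The case $g_2=\dots=g_n=I$ gives all Pauli, and hence all Majorana, expectation values. The general case includes the probability of any outcome on any subset of the qubits after any Clifford circuit.

\medskip\noindent
{\bf Learning parity with noise (LPN).} Only our lower bounds use the following assumption. A noise rate of order $\lambda^{-1/2}$ is used in Alekhnovich's cryptosystem~\cite{Ale03}; any inverse power suffices for us.

\begin{assumption}[Low-noise LPN]\label{ass:lpn}
There is a constant $\nu\in(0,1)$ such that no randomized polynomial-time algorithm distinguishes the following two sources with advantage $1/10$ for all large $\lambda$. The first fixes a uniform $\sigma\in\F^\lambda$ and returns independent samples $(a,\sigma\cdot a+e)$, where $a$ is uniform and $e$ is an independent bit with $\Pr[e=1]=\lambda^{-\nu}$. The second returns uniform elements of $\F^{\lambda+1}$.
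\end{assumption}

\subsection{Overview of the main results}\label{sec:overview}

\begin{problem}[PAC-learning from stabilizer measurements]\label{prob:pac}
Let $\rho$ be an unknown $n$-qubit state from a given class, $\mathcal D$ an unknown distribution on stabilizer measurements, and $\varepsilon,\alpha,\delta\in(0,1)$.
\begin{itemize}
\item \textbf{Instance:} Independent samples $x\sim\mathcal D$, each with a label within $\varepsilon/4$ of $f_\rho(x)$.
\item \textbf{Output:} A classical circuit $h$ that, with probability at least $1-\delta$, satisfies
\[
\Pr_{x\sim\mathcal D}\big[\,|h(x)-f_\rho(x)|>\varepsilon\,\big]\le\alpha .
\]
\end{itemize}
\end{problem}

The label errors may be adversarial, and comparing a label with a number counts as one step. In the online version the sequence of measurements is arbitrary, and a \emph{mistake} is a prediction with error larger than $\varepsilon$.

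\begin{theorem}[PAC-learning of phase states]\label{th:main}
Fix $d\ge2$. Consider the $n$-qubit marginals of states $C\ket{\phi}$, where $\phi$ is a phase state of degree $d$ on any number of qubits and $C$ is a Clifford unitary. For this class, Problem~\ref{prob:pac} can be solved classically in time $n^{D}\alpha^{-1}\log(2/\delta)$, where
\begin{equation}
D=\big(\log(4/\varepsilon)\big)^{O_d(1)} .
\end{equation}
In the online version, the learner takes time $n^D$ per round and makes at most $n^D$ mistakes.
\end{theorem}

\begin{proof}[Proof sketch]
One has $f_\rho(x)=\E_y\,\omega^{Q(x,y)}$ for a root of unity $\omega$ and a polynomial $Q$ of bounded degree. Given any set of measurements, pick an element $x_1$ and a small subspace $V_1$ on which the average is accurate for $x_1$. Keep only those $x$ for which $Q(x,\cdot)$ and $Q(x_1,\cdot)$ agree on $V_1$. If some surviving $x_2$ has a noticeably different value of $f_\rho$, enlarge $V_1$ to a subspace $V_2$ that is accurate for $x_2$, and repeat.

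The latest polynomial agrees with each earlier one on the corresponding subspace. Its bias therefore jumps at every step of $V_1\subseteq V_2\subseteq\cdots$. By Theorem~\ref{th:jump} below, the process stops after $\operatorname{polylog}(1/\varepsilon)$ rounds. The survivors are then cut out by one low-degree equation in $x$, and $f_\rho$ is nearly constant on them. Removing such sets one after another gives a decision list.
\end{proof}

\begin{corollary}[Hypergraph states and $T$-depth-one states]\label{cor:main}
The following classes are PAC-learnable in polynomial time for every fixed $\varepsilon$, and in quasi-polynomial time for $\varepsilon=1/\operatorname{poly}(n)$:
\begin{enumerate}
\item hypergraph states of any fixed degree;
\item states prepared from $\ket{0\cdots0}$ by a Clifford circuit, one layer of $T$ gates and a second Clifford circuit, with any number of ancillas discarded.
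\end{enumerate}
In the second class, the layer may be replaced by any product of $T$, controlled-$S$ and $CCZ$ gates.
\end{corollary}

The result extends to superpositions and to a few further gates of arbitrary angle.

\begin{theorem}[Superpositions and doping]\label{th:general}
Fix $d\ge2$. Consider the $n$-qubit marginals of unit vectors $U\sum_{j=1}^rc_j\ket{\phi_j}$, where the $\phi_j$ are phase states of degree $d$, $(\sum_j|c_j|)^2\le\xi$, and $U$ consists of Clifford gates and at most $t$ arbitrary single-qubit gates. The conclusions of Theorem~\ref{th:main} hold with
\begin{equation}
D=\min\{r,\xi/\varepsilon^2\}^2\,\big(t+\log(4\xi/\varepsilon)\big)^{O_d(1)} .
\end{equation}
\end{theorem}

The lowest case, $d=2$, contains the $t$-doped stabilizer states and the states of small stabilizer extent that Ref.~\cite{BMEL} also asks about. Finally, the restrictions on degree and accuracy are necessary.

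\begin{theorem}[Hardness for growing degree or precision]\label{th:hard}
Under Assumption~\ref{ass:lpn}, the following hold even for exact labels, single Pauli measurements and $\alpha=\delta=1/10$.
\begin{enumerate}
\item If hypergraph states of degree at most four can be learned to a fixed accuracy $\varepsilon$ in time $O(n^K)$, then $K\ge\Omega(\log(1/\varepsilon))-O(1)$. In particular, time $\operatorname{poly}(n,1/\varepsilon)$ is impossible.
\item For every $K$ there is a constant $d_K$ such that hypergraph states of degree at most $d_K$ cannot be learned to accuracy $1/8$ in time $O(n^K)$. This remains true if their $T$-count, stabilizer rank and stabilizer extent are also at most $d_K$.
\end{enumerate}
\end{theorem}

Hence, under this assumption and for nondecreasing $d(n)$, hypergraph states of degree at most $d(n)$ are learnable in polynomial time at every fixed accuracy \emph{if and only if} $d(n)$ is bounded.

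\subsection{Discussion and open questions}\label{sec:discussion}

The cost of PAC-learning depends on how magic is arranged in a circuit. Any number of $T$ gates in one layer can be handled in polynomial time. Under LPN, a number of freely placed $T$ gates that grows arbitrarily slowly cannot, although tomography remains efficient for $O(\log n)$ of them~\cite{GIKL25}.

Three questions remain. First, our exponents are far too large for practical use, and we do not know whether the true exponent is linear in $\log(1/\varepsilon)$ for each degree. Second, we do not know whether the predictor can be replaced by an efficiently described quantum state. Third, $T$-depth two is open. There, a Pauli expectation value is a matrix element of a Clifford unitary between phase states, and our reduction to a uniform average no longer applies.

\section{Preliminaries}\label{sec:prelim}

\subsection{Polynomials modulo powers of two}

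Let $q=2^s$ with $s\ge1$, and let $\omega=e^{2\pi i/q}$. We read a monomial $y_I=\prod_{i\in I}y_i$ as an integer in $\{0,1\}$. A function with values in $\Z_q$ is \emph{$k$-local} if it is an integer combination of monomials with $|I|\le k$. The following facts are standard.

\begin{lemma}[Basic facts on polynomials]\label{le:poly}
Let $P$ be a function on $\F^m$. In (a) it takes values in any abelian group, and otherwise in $\Z_q$.
\begin{enumerate}
\item[(a)] If $\deg P\le d$, then $P(y)=\sum_{|I|\le d}p_Iy_I$. Every value of $P$ is an integer combination, with coefficients independent of $P$, of its values at the at most $(m+1)^d$ points of Hamming weight at most $d$.
\item[(b)] If $P$ is $k$-local, then $\deg P\le k+s-1$.
\item[(c)] If $\deg P\le d$ and $F:\F^{m'}\to\F^m$ has degree at most $d'$, then $\deg(P\circ F)\le dd's+s-1$.
\item[(d)] If $\deg P\le d$ and $c\in\Z_q$, then the indicator of $P(y)=c$ has degree at most $d(q-1)$ over $\F$.
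\end{enumerate}
\end{lemma}

\begin{proof}
Write $\partial_i$ for the derivative along the $i$-th unit vector.

(a) M\"obius inversion gives $P(y)=\sum_Ip_Iy_I$ with $p_I=(\prod_{i\in I}\partial_i)P(0)$. This coefficient vanishes for $|I|>d$, and it only involves points supported in $I$.

(b) Since $\partial_{h+h'}=\partial_h+\partial_{h'}+\partial_h\partial_{h'}$, it suffices to apply a product of $k+s$ operators $\partial_i$. If more than $k$ distinct indices occur, the product annihilates every monomial of $P$. Otherwise, $\partial_i^2=-2\partial_i$ produces a factor $2^s$.

(c) The parity of bits $b_j$ equals $\sum_{J\ne\emptyset}(-2)^{|J|-1}b_J$, and only $|J|\le s$ contributes modulo $q$. Each coordinate of $F$ is therefore $d's$-local. By (a), $P\circ F$ is $dd's$-local, and (b) applies.

(d) By (a), $P-c$ is congruent modulo $q$ to a sum $S$ of monomials of size at most $d$, with repetitions. By Lucas' theorem, the $j$-th binary digit of $S$ is $\binom{S}{2^j}\bmod2$. This is an elementary symmetric polynomial in the monomials, of degree at most $d2^j$. The indicator is the product of the complements of the digits $j=0,\dots,s-1$.
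\end{proof}

A stabilizer state has amplitudes proportional to $i^{l(y)}(-1)^{p(y)}$ on an affine subspace, with $l$ linear and $p$ quadratic over $\F$~\cite{DD03}. By (b) and affine invariance, it is a phase state of degree two. The gates $T$, controlled-$S$ and $CCZ$ contribute the phases $y_i\bmod8$, $y_iy_j\bmod4$ and $y_iy_jy_k\bmod2$. By (b), each has degree at most three. Corollary~\ref{cor:main} thus follows from Theorem~\ref{th:main}.

\subsection{Bias on subspaces}

For $P:\F^m\to\Z_q$ and a linear subspace $V$, define
\begin{equation}
\beta_V(P)=\E_{y\in V}\,\omega^{P(y)},\qquad \beta(P)=\beta_{\F^m}(P).
\end{equation}

\begin{lemma}[Accurate extensions]\label{le:extend}
Let $V\subseteq\F^m$ be a subspace and $\eta\in(0,1)$. For any set of at most $2^k$ functions $P:\F^m\to\Z_q$, there is a subspace $V'\supseteq V$ such that $|\beta_{V'}(P)-\beta(P)|\le\eta$ for all of them, and
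\[
\dim V'\le\dim V+\ell,\qquad \ell=k+2+\lceil2\log(1/\eta)\rceil .
\]
\end{lemma}

\begin{proof}
Let $h:\F^\ell\to\F^m$ be a uniformly random linear map and $V'=V+\operatorname{im}h$. Then
\[
\beta_{V'}(P)-\beta(P)=2^{-\ell}\sum_{z\in\F^\ell}Y_z,\qquad Y_z=\E_{y\in V}\,\omega^{P(y+h(z))}-\beta(P).
\]
For $z\ne0$, the $Y_z$ are pairwise independent with mean zero and variance at most one. The term $Y_0$ is deterministic and $|Y_0|\le2$. The mean squared error is therefore at most $4^{-\ell}(2^\ell+3)\le4\cdot2^{-\ell}$. Summed over all $P$ it is at most $\eta^2$, so some $h$ works.
\end{proof}

\subsection{Certificates}

\begin{definition}[Certificate]
Let $f$ map a set $\mathcal X\subseteq\F^N$ to a normed space. We say that $f$ has \emph{$\eta$-certificates of degree $D$} if, for every nonempty $W\subseteq\mathcal X$, there is a polynomial $g:\F^N\to\F$ of degree at most $D$ such that the set $\{x\in W:g(x)=1\}$ is nonempty and its image under $f$ has diameter at most $\eta$.
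\end{definition}

Certificates can be combined. Apply one for $f_1$ to $W$, and then one for $f_2$ to the set that remains. Their product is a certificate for both functions, of degree at most the sum of the two degrees.

\section{Proof of the main results}\label{sec:proofs}

\subsection{Fluctuations of the bias along a chain}

For the induction we treat a whole additive group of polynomials at once.

\begin{theorem}[Fluctuation bound]\label{th:jump}
Let $K\ge1$ be an integer, and let $\mathcal P$ be a group of at most $2^K$ polynomials $\F^m\to\Z_q$ of degree at most $d$. Let $V_0\subseteq V_1\subseteq\cdots$ be a finite chain of subspaces, and put $\Delta_j(P)=\beta_{V_j}(P)-\beta_{V_{j-1}}(P)$. Call $j$ \emph{active} if $|\Delta_j(P)|\ge2^{-K}$ for some $P\in\mathcal P$. Then the number of active indices is
\[
O_{d,q}\big(K^{(2d+1)^d}\big),
\]
independently of $m$ and of the chain.
\end{theorem}

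\begin{proof}
Let $J_d(K)$ be the supremum of the number of active indices. Constant functions have the same bias on every subspace, so $J_0(K)=0$. For $d\ge1$ we prove
\begin{equation}\label{eq:rec}
J_d(K)\le K+2J_{d-1}(K'),\qquad K'=sqK\,(2qK^2+4)^d .
\end{equation}
Since $K'=O_{d,q}(K^{2d+1})$, the theorem follows by induction. Write $\eta=2^{-K}$.

\medskip\noindent\emph{Step 1: biased generators.}
Let $H_j$ be the subgroup generated by all $P\in\mathcal P$ such that $|\beta_{V_u}(P)|\ge\eta/2$ for some $u\ge j$. Then $H_0\supseteq H_1\supseteq\cdots$, and at most $K$ inclusions are strict. Let $\mathcal J$ be the set of active $j$ with $H_{j-1}=H_j$. It suffices to show that $|\mathcal J|\le2J_{d-1}(K')$.

For $j\in\mathcal J$, choose $P_j\in\mathcal P$ with $|\Delta_j(P_j)|\ge\eta$. Its bias has modulus at least $\eta/2$ on $V_{j-1}$ or on $V_j$. Hence $P_j\in H_{j-1}=H_j$.

Now scan the chain from the largest subspace downwards. At $V_u$, go through the $P\in\mathcal P$ with $|\beta_{V_u}(P)|\ge\eta/2$, and record $P$ together with $u$ whenever $P$ is not generated by the polynomials already recorded. Each record at least doubles the generated group, so there are at most $K$ records. Those with $u\ge j$ generate $H_j$. Repeat each record $q-1$ times. This gives a list $(G_i,u_i)_{i\le k}$, with $k\le(q-1)K$, such that for every $j\in\mathcal J$ there is a set $I_j$ with
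\begin{equation}
P_j=\sum_{i\in I_j}G_i,\qquad u_i\ge j\quad\text{for all }i\in I_j .
\end{equation}

\medskip\noindent\emph{Step 2: lowering the degree.}
If $y\in V_{u_i}$ and $h_i$ is uniform in $V_{u_i}$, then so is $y+h_i$. Therefore
\begin{equation}\label{eq:BV}
\overline{\beta_{V_{u_i}}(G_i)}\;\omega^{G_i(y)}=\E_{h_i\in V_{u_i}}\,\omega^{-\partial_{h_i}G_i(y)}\qquad\text{for every }y\in V_{u_i}.
\end{equation}
This identity is pointwise, so it holds on all the smaller subspaces of the chain.

Let $\mathcal H=\prod_{i\le k}V_{u_i}$. For $h\in\mathcal H$, put $R_{j,h}=-\sum_{i\in I_j}\partial_{h_i}G_i$, a polynomial of degree at most $d-1$. Multiply~\eqref{eq:BV} over $i\in I_j$, average over $V_j$ and over $V_{j-1}$, and subtract. We obtain
\begin{equation}
\big|\E_{h\in\mathcal H}\,\Delta_j(R_{j,h})\big|=|\Delta_j(P_j)|\prod_{i\in I_j}|\beta_{V_{u_i}}(G_i)|\ge\eta\,(\eta/2)^k\ge\eta',\qquad \eta'=2^{-2qK^2},
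\end{equation}
where we used $K+(q-1)K(K+1)\le2qK^2$. Since $|\Delta_j|\le2$, the set
\[
B_j=\{h\in\mathcal H:|\Delta_j(R_{j,h})|\ge\eta'/2\}
\]
has density at least $\eta'/4$.

\medskip\noindent\emph{Step 3: a small group of derivatives.}
Let $\ell=2qK^2+3$, and let $z\mapsto h(z)$ be a uniformly random affine map $\F^\ell\to\mathcal H$. Its values are uniform and pairwise independent. The number of $z$ with $h(z)\in B_j$ has mean $\mu\ge2^\ell\eta'/4=2$ and variance at most $\mu$. By Chebyshev's inequality, it vanishes with probability at most $1/2$. We may thus fix a map whose image meets $B_j$ for at least half of the indices $j\in\mathcal J$.

Let $\mathcal P'$ be the group generated by the $\partial_{h_i(z)}G_i$, for $i\le k$ and $z\in\F^\ell$. Its members have degree at most $d-1$, and it contains every $R_{j,h(z)}$. For fixed $i$, the function-valued map $z\mapsto\partial_{h_i(z)}G_i$ has degree at most $d$, because $z\mapsto G_i(y+h_i(z))$ does for each $y$. By Lemma~\ref{le:poly}(a), $\mathcal P'$ has at most $k(\ell+1)^d$ generators, each of order dividing $q$. Hence $|\mathcal P'|\le2^{K'}$.

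Since $\eta'/2\ge2^{-K'}$, at least $|\mathcal J|/2$ indices are active for $\mathcal P'$ with parameter $K'$. This proves~\eqref{eq:rec}.
\end{proof}

\subsection{Certificates for polynomial averages}

\begin{theorem}[Polynomial averages have low-degree certificates]\label{th:cert}
Let $Q:\F^N\times\F^k\times\F^m\to\Z_q$ have degree at most $d$, and write $Q_{x,v}=Q(x,v,\cdot)$. For $\eta\in(0,1)$, the function
\[
F(x)=\big(\beta(Q_{x,v})\big)_{v\in\F^k}
\]
has $\eta$-certificates, in the maximum norm, of degree $\big(k+\log(4/\eta)\big)^{O_{d,q}(1)}$. The bound does not depend on $N$ or $m$.
\end{theorem}

\begin{proof}
Let $W\subseteq\F^N$ be nonempty. Put $W_0=W$ and $V_0=\{0\}$, and pick $x_1\in W$. Round $j\ge1$ proceeds as follows.
\begin{enumerate}
\item By Lemma~\ref{le:extend}, choose $V_j\supseteq V_{j-1}$, adding $O(k+\log(4/\eta))$ dimensions, such that
\begin{equation}\label{eq:acc}
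|\beta_{V_j}(Q_{x_j,v})-\beta(Q_{x_j,v})|\le\eta/8\qquad\text{for all }v.
\end{equation}
\item Let $W_j$ be the set of $x\in W_{j-1}$ such that $Q(x,\cdot,\cdot)$ and $Q(x_j,\cdot,\cdot)$ agree on $\F^k\times V_j$. It contains $x_j$.
\item If $\|F(x)-F(x_j)\|_\infty\le\eta/2$ for all $x\in W_j$, stop. Otherwise, pick $x_{j+1}\in W_j$ that violates this inequality.
\end{enumerate}

Suppose that round $\tau$ is reached. Then $x_\tau\in W_j$ for all $j\le\tau$, so $\beta_{V_j}(Q_{x_\tau,v})=\beta_{V_j}(Q_{x_j,v})$. Combining this with~\eqref{eq:acc} and the choice of $x_j$ gives
\begin{equation}
\max_v\big|\beta_{V_j}(Q_{x_\tau,v})-\beta_{V_{j-1}}(Q_{x_\tau,v})\big|>\frac{\eta}{2}-2\cdot\frac{\eta}{8}=\frac\eta4\qquad(2\le j\le\tau).
\end{equation}
By Lemma~\ref{le:poly}(a), applied in the variable $v$, the polynomials $Q_{x_\tau,v}$ generate a group of order at most $q^{(k+1)^d}$. Theorem~\ref{th:jump}, with $K=s(k+1)^d+\lceil\log(4/\eta)\rceil$, now shows that
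\[
\tau\le\big(k+\log(4/\eta)\big)^{O_{d,q}(1)} .
\]

So the process stops, say in round $\tau$, and $\dim V_\tau$ obeys a bound of the same form. The set $W_\tau$ is nonempty, and $F(W_\tau)$ has diameter at most $\eta$. Moreover, $W_\tau$ consists exactly of those $x\in W$ for which $Q(x,\cdot,\cdot)$ agrees with $Q(x_\tau,\cdot,\cdot)$ on $\F^k\times V_\tau$, since this agreement implies all the earlier conditions.

By Lemma~\ref{le:poly}(a), agreement needs to be checked on at most $(k+\dim V_\tau+1)^d$ points $(v,y)$. By Lemma~\ref{le:poly}(d), the indicator of agreement at one point has degree at most $d(q-1)$ in $x$. The product of these indicators is the certificate.
\end{proof}

\subsection{From quantum states to polynomial averages}

In this subsection, $q=2^d$ with $d\ge2$.

\begin{lemma}[Matrix elements between phase states]\label{le:element}
Let $\phi,\phi'$ be phase states of degree $d$ on the same qubits. Let $\Pi(w)$ be an ordered product of fixed Pauli operators, with phases in $\{\pm1,\pm i\}$, each raised to a monomial of size at most two in a bit string $w$. Then
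\[
\bra{\phi'}\Pi(w)\ket{\phi}=\gamma\;\E_y\,\omega^{Q(w,y)},
\]
where $\gamma\in(0,1]$ does not depend on $w$, and $Q$ has degree $O(d^2)$.
\end{lemma}

\begin{proof}
Moving all $X$ factors to the left gives $\Pi(w)=i^{\kappa(w)}X^{a(w)}Z^{b(w)}$. Here $a$ and $b$ are quadratic. The function $\kappa$ is $4$-local, since each commutation sign involves two exponents.

Let $A,A'$ be the supports of the two states and $P,P'$ their phase polynomials. Extend $P$ and $P'$ to all bit strings by composing with affine projections onto $A$ and $A'$. Then
\begin{equation}
\bra{\phi'}X^aZ^b\ket{\phi}=\frac1{\sqrt{|A||A'|}}\sum_{u\in A\cap(A'+a)}\omega^{P(u)-P'(u+a)}(-1)^{b\cdot u}.
\end{equation}
The range of summation is nonempty exactly when $a\in A+A'$. Write this condition as $M(a)=0$ for an affine map $M$; its indicator is $\E_{y_2}(-1)^{y_2\cdot M(a)}$.

Let $L$ be the intersection of the direction spaces of $A$ and $A'$. The addition map $A\times A'\to A+A'$ has an affine right inverse. Let $\theta$ be its first component, extended affinely to all $a$. When $M(a)=0$, the range of summation is $\theta(a)+L$. The claim therefore holds with $\gamma=|L|/\sqrt{|A||A'|}$, with $y=(y_1,y_2)$ and $y_1\in L$, and with
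\begin{equation}
Q=\frac q4\,\kappa+P(u)-P'(u+a)+\frac q2\big(b\cdot u+y_2\cdot M(a)\big),\qquad u=\theta(a)+y_1 .
\end{equation}
The degree bound follows from Lemma~\ref{le:poly}(b) and~(c).
\end{proof}

\begin{lemma}[Certificates for expectation values]\label{le:state}
For every state $\rho$ as in Theorem~\ref{th:general}, the function $f_\rho$ has $(\varepsilon/8)$-certificates of degree
\[
\min\{r,\xi/\varepsilon^2\}^2\big(t+\log(4\xi/\varepsilon)\big)^{O_d(1)} .
\]
\end{lemma}

\begin{proof}
Let $\ket\psi=\sum_jc_j\ket{\phi_j}$, so that $f_\rho(x)=\bra\psi U^\dagger(E_x\otimes I)U\ket\psi$. Expand each of the $t$ single-qubit gates in the basis $X^{v_1}Z^{v_2}$. Its four coefficients have $\ell_2$-norm one, and hence $\ell_1$-norm at most two. Commuting the Clifford gates to the left gives
\begin{equation}
U=C\sum_{v\in\F^{2t}}\zeta_vR_v,\qquad R_v=R_1^{v_1}\cdots R_{2t}^{v_{2t}},\qquad\sum_v|\zeta_v|\le2^t,
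\end{equation}
with $C$ Clifford and the $R_i$ fixed Pauli operators. Also, $E_x=\E_{z\in\F^n}\,g_1^{z_1}\cdots g_n^{z_n}$.

Each $g_j^{z_j}$ is a product of the scalars $i$ and $-1$ and of single-qubit operators $X$ and $Z$, each raised to the product of $z_j$ and one bit of $x$. Conjugation by $C$ turns these factors into other fixed Pauli operators. Thus
\[
\Pi(x,v,v',z)=R_{v'}^\dagger\,C^\dagger\,(g_1^{z_1}\cdots g_n^{z_n}\otimes I)\,C\,R_v
\]
has the form required by Lemma~\ref{le:element}. Absorbing $z$ into the averaged variable $y$, we obtain
\begin{equation}\label{eq:expand}
f_\rho(x)=\sum_{j,j'=1}^r\ \sum_{v,v'\in\F^{2t}}\overline{c_{j'}}\,c_j\,\gamma_{jj'}\,\overline{\zeta_{v'}}\,\zeta_v\ \E_y\,\omega^{Q_{jj'}(x,v,v',y)},
\end{equation}
where every $Q_{jj'}$ has degree $O(d^2)$. The moduli of the coefficients sum to at most $4^t\xi$.

Apply Theorem~\ref{th:cert} to each of the $r^2$ polynomials, with $k=4t$ and $\eta=\varepsilon/(16\cdot4^t\xi)$, and combine the certificates. This gives $(\varepsilon/16)$-certificates for $f_\rho$ of degree $r^2(t+\log(4\xi/\varepsilon))^{O_d(1)}$. So far we have not used that $\psi$ is normalized.

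To replace $r$ by $\xi/\varepsilon^2$, we sparsify as in Ref.~\cite{BBC19}. Let $S=\sum_j|c_j|$. The random vector that equals $S(c_j/|c_j|)\phi_j$ with probability $|c_j|/S$ has mean $\psi$ and squared norm at most $\xi$. An average of $r'=\lceil\xi(96/\varepsilon)^2\rceil$ independent copies has mean squared distance at most $\xi/r'$ from $\psi$. Hence there is a combination $\psi'$ of $r'$ phase states, with the same bound on its coefficients, such that $\|\psi-\psi'\|\le\varepsilon/96$.

Replacing $\psi$ by $\psi'$ changes each value of $f_\rho$ by at most $3\|\psi-\psi'\|\le\varepsilon/32$. An $(\varepsilon/16)$-certificate for the modified function is therefore an $(\varepsilon/8)$-certificate for $f_\rho$.
\end{proof}

\subsection{The learning algorithm}

The learner never constructs the subspaces $V_j$. It only needs the bound on the degree.

\begin{lemma}[Learning from certificates]\label{le:learn}
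Suppose that $f:\mathcal X\to[0,1]$, with $\mathcal X\subseteq\F^N$, has $(\varepsilon/8)$-certificates of degree $D$. Let $M=(N+1)^D$. Given labels with error at most $\varepsilon/4$, the function $f$ can be learned online with $O(M^2/\varepsilon)$ mistakes and time $\operatorname{poly}(M,1/\varepsilon)$ per round. It can be PAC-learned in time $\operatorname{poly}(M,1/\varepsilon)\,\alpha^{-1}\log(2/\delta)$.
\end{lemma}

\begin{proof}
Let $\mathcal G$ be the vector space of polynomials $\F^N\to\F$ of degree at most $D$, so that $\dim\mathcal G\le M$. Let $\Lambda$ be a set of $O(1/\varepsilon)$ numbers that comes within $\varepsilon/8$ of every point of $[0,1]$.

\medskip\noindent\emph{A short decision list exists.}
Put $W_1=\mathcal X$. While $W_j\ne\emptyset$, take a certificate $g_j$ for $W_j$ and put $W_{j+1}=\{x\in W_j:g_j(x)=0\}$. Choose $\lambda_j\in\Lambda$ within $\varepsilon/4$ of all values of $f$ on $W_j\setminus W_{j+1}$. Each $g_j$ equals one at a point where all its predecessors vanish. The $g_j$ are thus linearly independent, and there are at most $M$ of them. For every $x\in\mathcal X$, there is a first $j$ with $g_j(x)=1$, and
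\begin{equation}\label{eq:list}
|f(x)-\lambda_j|\le\varepsilon/4 .
\end{equation}

\medskip\noindent\emph{The algorithm.}
Maintain a basis of a subspace $L_{j,\lambda}\subseteq\mathcal G$ for each $j\le M$ and $\lambda\in\Lambda$. Initially $L_{j,\lambda}=\mathcal G$. On input $x$:
\begin{enumerate}
\item Find the lexicographically first pair $(j,\lambda)$ such that $g(x)=1$ for some $g\in L_{j,\lambda}$. Predict $\lambda$.
\item If the label differs from $\lambda$ by more than $\varepsilon/2$, \emph{update}: replace $L_{j,\lambda}$ by $\{g\in L_{j,\lambda}:g(x)=0\}$.
\end{enumerate}
Both steps are linear algebra in dimension at most $M$.

\medskip\noindent\emph{Mistake bound.}
We claim that $g_j\in L_{j,\lambda_j}$ at all times, for each $g_j$ in the list. This also ensures that the pair in step 1 exists. Consider the first update that would violate the claim. It acts on $L_{j,\lambda_j}$ at a point with $g_j(x)=1$. By the choice of the pair, and since the claim has held so far, $g_i(x)=0$ for all $i<j$. By~\eqref{eq:list}, the label is then within $\varepsilon/2$ of $\lambda_j$, so no update takes place. This proves the claim.

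Each update lowers the dimension of one subspace. There are therefore at most $B=M^2|\Lambda|$ updates. A prediction with error larger than $\varepsilon$ differs from the label by more than $3\varepsilon/4$, so every mistake causes an update.

\medskip\noindent\emph{PAC-learning.}
We use the standard conversion~\cite{Ang88}. Run the algorithm on random examples. Output the current predictor once it has passed $\lceil\alpha^{-1}\ln((B+1)/\delta)\rceil$ consecutive examples without an update. A predictor that makes mistakes with probability above $\alpha$ passes with probability at most $\delta/(B+1)$. At most $B+1$ predictors occur, and a union bound finishes the proof.
\end{proof}

\begin{proof}[Proof of Theorems~\ref{th:main} and~\ref{th:general}]
Combine Lemmas~\ref{le:state} and~\ref{le:learn}. Since $N=n(2n+2)$ and we may assume $D\ge\log(4/\varepsilon)$, we have $\operatorname{poly}(M,1/\varepsilon)=n^{O(D)}$. Absorbing the constant into $D$ proves Theorem~\ref{th:general}. Theorem~\ref{th:main} is the case $r=\xi=1$, $t=0$.
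\end{proof}

\subsection{Hardness for growing degree or precision}

We encrypt a bit by adding it to several LPN samples, and build a hypergraph state whose Pauli expectation values decrypt it. The reduction does not know the noise. To supply exact labels, it needs expectation values that are unchanged by a few errors.

\begin{definition}[Decoder]
A $k$-decoder with gap $\gamma>0$ is a list of Boolean functions $S_0,S_1,\dots,S_m$ of a bit string $z$ such that
\begin{equation}
G(v):=\E_z(-1)^{S_0(z)+\sum_{i=1}^mv_iS_i(z)}=(-1)^b\gamma
\end{equation}
whenever $b\in\F$ and $v\in\F^m$ is within Hamming distance $k$ of $(b,\dots,b)$.
\end{definition}

For $\sigma\in\F^\lambda$, let $\sigma'=(\sigma,1)$. The hypergraph states of the decoder are the $\ket{H_{p_\sigma}}$ with
\begin{equation}\label{eq:psigma}
p_\sigma(y_0,z,u_1,\dots,u_m)=y_0S_0(z)+\sum_{i=1}^mS_i(z)\,(\sigma'\cdot u_i),\qquad y_0\in\F,\quad u_i\in\F^{\lambda+1}.
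\end{equation}
For a fixed decoder they have $n=O(\lambda)$ qubits.

\begin{lemma}[Reduction from LPN]\label{le:lpn}
Fix a $k$-decoder with gap $\gamma$. Let $\varepsilon<\gamma/2$ and $K<\nu(k+1)$. Under Assumption~\ref{ass:lpn}, its hypergraph states cannot be learned to accuracy $\varepsilon$ in time $O(n^K)$, even from exact Pauli data with $\alpha=\delta=1/10$.
\end{lemma}

\begin{proof}
Let $X_c$ be the Pauli operator that flips $y_0$, leaves $z$ unchanged, and adds $c_i$ to each $u_i$. The derivative of~\eqref{eq:psigma} in this direction is $S_0(z)+\sum_iS_i(z)(\sigma'\cdot c_i)$. Hence
\begin{equation}
\bra{H_{p_\sigma}}X_c\ket{H_{p_\sigma}}=G(\sigma'\cdot c_1,\dots,\sigma'\cdot c_m).
\end{equation}
To produce an example, draw $m$ samples $(a_i,r_i)$ from the unknown source and a uniform bit $b$. Set $c_i=(a_i,r_i+b)$, and give the measurement $(I+X_c)/2$ the label $(1+(-1)^b\gamma)/2$. Run the learner on such examples, cutting it off at its time bound. On one fresh example, guess $b=0$ if its predictor returns a value above $1/2$, and guess $b=1$ in all other cases. Accept if the guess is right.

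For the LPN source, $\sigma'\cdot c_i=b+e_i$. The label is exact unless more than $k$ of the $e_i$ equal one, which has probability at most $(m\lambda^{-\nu})^{k+1}$. Only $O(\lambda^K)$ examples are used. They are therefore within total variation distance $o(1)$ of correctly labelled examples from a fixed distribution, and we accept with probability at least $0.8-o(1)$.

For the uniform source, the $c_i$ are independent of $b$, and we accept with probability $1/2$. This contradicts Assumption~\ref{ass:lpn}.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{th:hard}]
\emph{Part 1.} We use the usual encoding of a circuit in a cubic polynomial~\cite{EK90}. The majority of $m=2k+1$ bits has a circuit with fan-in two and $w=O(k)$ nodes. Call their values $\zeta_1,\dots,\zeta_w$, with the inputs first and the output last. Each gate imposes an equation $\zeta_j=\theta_j(\zeta)$ of degree at most two. Let $z=(\zeta,\mu)\in\F^{2w}$ and
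\begin{equation}
S_0=\zeta_w+\sum_{i\le m}\mu_i\zeta_i+\sum_{j>m}\mu_j\big(\zeta_j+\theta_j(\zeta)\big),\qquad S_i=\mu_i\quad(1\le i\le m).
\end{equation}
Averaging over $\mu$ leaves only the string $\zeta$ that records the computation on input $v$. So $G(v)=2^{-w}(-1)^{\operatorname{MAJ}(v)}$. This is a $k$-decoder with gap $2^{-O(k)}$, and $\deg p_\sigma\le4$. We can take $k\ge\Omega(\log(1/\varepsilon))-O(1)$ while keeping the gap above $2\varepsilon$. Lemma~\ref{le:lpn} then gives $K\ge\nu(k+1)$.

\medskip\noindent
\emph{Part 2.} We construct a $k$-decoder with gap above $1/4$ for every $k$. Let $\|\cdot\|_A$ be the sum of the moduli of the Fourier coefficients of a function on $\F^m$. This norm is submultiplicative. Let $e_b(v)$ be the Hamming distance from $v$ to $(b,\dots,b)$, and let $\hat b(v)$ be the majority of the first $2k+1$ bits of $v$.

By invertibility of a Vandermonde matrix, there are rationals $\chi_0,\dots,\chi_k$ with $\sum_j\chi_j2^{-je}=e$ for $e=0,\dots,k$. Define
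\begin{equation}
H(v)=\sum_{b\in\F}(-1)^b\,\mathbf 1[\hat b(v)=b]\sum_{j=0}^k\chi_j\,2^{-je_b(v)},\qquad G_1(v)=\frac1m\sum_{i=1}^m(-1)^{v_i}+\frac2mH(v).
\end{equation}
If $e_b(v)\le k$, then $\hat b(v)=b$ and $H(v)=(-1)^be_b(v)$. The first term of $G_1$ equals $(-1)^b(1-2e_b(v)/m)$, so $G_1(v)=(-1)^b$.

The function $2^{-je_b(v)}$ is a product of one-bit functions of norm one. Hence $\|H\|_A$ is bounded in terms of $k$ alone. Fix $m\ge2k+1$ so large that $\|G_1\|_A\le2$, and let $R$ be a common denominator of the Fourier coefficients of $G_1$. Then $2RG_1$ is a sum of an even number, at most $4R$, of signed characters. Add cancelling pairs until there are $2^w$ terms, where $4R\le2^w<8R$. Index the terms by $z\in\F^w$, and write each as $(-1)^{S_0(z)+\sum_iv_iS_i(z)}$. This is a $k$-decoder with gap $2R/2^w>1/4$.

Given $K$, choose $k$ with $\nu(k+1)>K$ and apply Lemma~\ref{le:lpn} with $\varepsilon=1/8$. The degree of $p_\sigma$ is at most $w+1$, which does not depend on $n$.

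It remains to bound the magic of these states. Starting from $\ket{+}^{\otimes n}$, CNOT gates write $\sigma'\cdot u_i$ on the last qubit of the $i$-th register. We apply a fixed product of multiply controlled $Z$ gates on $1+w+m$ qubits, and undo the CNOTs. The fixed product has an exact Clifford+$T$ circuit with $t=O_k(1)$ $T$ gates and $O_k(1)$ clean ancillas. A final Hadamard gate turns each ancilla into an isolated vertex, which does not affect the reduction. Since $T=c_0I+c_1Z$ with $|c_0|^2+|c_1|^2=1$, the stabilizer rank and extent are at most $2^t$. We take $d_K=\max\{w+1,2^t\}$.
\end{proof}

\end{document}
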